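# Discrepancies Compound: Optimal Weak-to-Strong Variance Reduction with and without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the intrinsic dimension model of weak-to-strong (W2S) generalization, Dong et al. (2025) showed that $N$ pseudo-labels shrink the teacher's variance outside the student's $d_s$-dimensional feature space by a factor $d_s/N$. We determine how far this factor can be improved. Without feedback from the student, it is essentially optimal over all teachers and students. With feedback, the error outside the $r$-dimensional shared subspace can decay exponentially, and we characterize the best exponent over all adaptive protocols. For large batches of $B$ pseudo-labels in each direction, the optimal factor per round is asymptotically $D/(D+B)$, where $D=H+\sqrt{(d_s-r+H)(d_w-r+H)}$. Here $d_w$ is the teacher's dimension, and $H$ is the sum of squared cotangents of the nonzero canonical angles. This formula can fail when some angles are very small, and a truncated version is correct up to universal constants for every choice of angles. The lower bounds rest on a Hardy inequality for adaptive experiments.

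## 1 Introduction

A strong model finetuned on the pseudo-labels of a weak model can outperform its supervisor (Burns et al., 2024). Dong et al. (2025) explain this by variance reduction. Their teacher and student perform ridgeless regression over Gaussian feature spaces $\mathcal V_w,\mathcal V_s$ of dimensions $d_w,d_s$. With $n$ labels of noise variance $\sigma^2$ and $N$ pseudo-labels, the student's variance on the pseudo-labeled inputs is

$$
\frac{\sigma^2}{n-d_w-1}\Big(d_{s\wedge w}+\frac{d_s}{N}\,(d_w-d_{s\wedge w})\Big). \tag{1}
$$

The correlation dimension $d_{s\wedge w}$ is the sum of squared cosines of the canonical angles between the two spaces.

Formula (1) describes one pipeline. The teacher could instead vary its predictor across inputs or report the outputs of an ensemble. The student could use another estimator, or return pseudo-labels of its own. This leads to two questions:

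> *How much of the error in the discrepancy can any use of pseudo-labels remove?*
>
> *Which property of the two feature spaces sets the limit?*

We answer both in the realizable Gaussian model. Let $r=\dim(\mathcal V_s\cap\mathcal V_w)$. Without feedback, the second term of (1), with $d_s-r$ in place of $d_s$, is a lower bound to leading order for every procedure. With feedback, suppose each model labels $B$ fresh inputs per round. For large batches and a broad range of angles $\vartheta_i$, the best possible reduction per round is

$$
\frac{D}{D+B},\qquad D=H+\sqrt{(d_s-r+H)(d_w-r+H)},\qquad H=\sum_{\vartheta_i>0}\cot^2\vartheta_i .
$$

> *The cosines of the canonical angles govern one pass of W2S, while their cotangents govern what feedback can achieve.*

For intuition, the noise in a pseudo-label is the part of the sender's predictor that the receiver cannot represent. Call its variance $\nu_w$ for the teacher and $\nu_s$ for the student. A round of labels lets both models estimate and remove these parts, so the next round is cleaner. The remaining errors are approximately

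$$
\begin{pmatrix}\nu_w^+\\ \nu_s^+\end{pmatrix}
=\frac1B\begin{pmatrix}H&d_w-r+H\\ d_s-r+H&H\end{pmatrix}
\begin{pmatrix}\nu_w\\ \nu_s\end{pmatrix},
$$

and $D$ is the top eigenvalue of this matrix. Very small angles make $H$ large, but then a second source of information takes over. The *size* of the residuals reveals the error in any $k$ directions at a cost of order $k^2$, however small their angles are. Our lower bounds show that these two mechanisms account for everything a protocol can do.

Our contributions are:

- A lower bound for all procedures without feedback, matching the leading constant of ridgeless W2S (Theorem 1).
- The optimal contraction with feedback, including its leading constant. Pseudo-labels with many coordinates do not improve it (Theorem 2).
- A characterization for arbitrary angles up to universal constants (Theorem 3), and two geometries with identical variance (1) whose pseudo-label costs differ by a factor of order $d_s-r$ (Section 3.2).

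### 1.1 Related works

**Theory of W2S.** The closest work is Dong et al. (2025), whose model we use. Other analyses of two-stage regression include Ildiz et al. (2025), Wu et al. (2026), and Zeinalpour and Najafi (2026). Medvedev et al. (2025) and Oliveira and Paquette (2026) prove quadratic limits on the gain of early-stopped students in random feature models. Li and Cai (2026) give lower bounds on the clean labels needed to weight several teachers. Our bounds range over all ways of choosing and using linear pseudo-labels. To our knowledge, no optimal exponent was known for this class.

**Feedback between models.** Exchanging pseudo-labels goes back to co-training (Blum and Mitchell, 1998). Kakade and Foster (2007) relate the variance of two-view regression to squared canonical correlations. Afonin and Karimireddy (2022) connect alternating distillation to alternating projections, and Yamamoto and Wainwright (2026) prove convergence of an iterative student-teacher scheme. These works analyze specific algorithms.

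**Techniques.** Our lower bounds combine the integration by parts behind the van Trees inequality (Gill and Levit, 1995) with the classical vector-field proof of Hardy's inequality. Rotation-invariant priors are standard in query lower bounds (Chewi et al., 2023). Our treatment of small angles uses the finite differences of Kiefer and Wolfowitz (1952). A quadratic dimension cost for such information is familiar from Shamir (2013) and Schmidt-Hieber and Koolen (2023).

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, and $e_i$ for a standard basis vector. The symbols $\lesssim$ and $\asymp$ hide universal constants. Norms of predictors are $L^2$ norms over the input distribution.

## 2 Problem setup

We describe in turn the geometry, the protocols, and the performance metric.

### 2.1 Measures for discrepancy

Each model works in its own whitened coordinates. Whitening does not change the ridgeless predictions behind (1).

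**Assumption 1 (Gaussian features, realizable task).** The features $\phi_w(x)\sim\mathcal N(0,I_{d_w})$ and $\phi_s(x)\sim\mathcal N(0,I_{d_s})$ are jointly Gaussian. Their linear spans $\mathcal V_w,\mathcal V_s$ meet in a space $\mathcal V_\cap$ of dimension $r\ge1$. The target $f_*\in\mathcal V_\cap$ has unit norm. The numbers $p=d_s-r$ and $q=d_w-r$ satisfy $6\le p\le q$.

Let $0<\vartheta_1\le\dots\le\vartheta_p\le\pi/2$ be the nonzero canonical angles, and put $\vartheta_i=\pi/2$ for $p<i\le q$. Write $c_i=\cos\vartheta_i$ and $s_i=\sin\vartheta_i$.

Index the student's coordinates by $J\sqcup[p]$ and the teacher's by $J\sqcup[q]$, where $|J|=r$. The letter $j$ always ranges over $J$, and $i$ over the other indices. A singular value decomposition gives

$$
\mathbb E[\phi_s\phi_w^\top]=R_s\Lambda R_w^\top,\qquad
\Lambda=\sum_{j}e_je_j^\top+\sum_{i\le p}c_ie_ie_i^\top,\qquad
f_*=\phi_w^\top R_we_{j_*}
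$$

for a fixed $j_*\in J$. The dimensions and angles, which we call the *geometry*, are known. The pair $R=(R_s,R_w)\in O(d_s)\times O(d_w)$ is unknown. Note that $d_{s\wedge w}=r+\sum_i c_i^2$.

**Definition 1 (Discrepancy dimensions).** For $0\le k\le p$, let

$$
P_k=\sum_{k<i\le p}\frac1{s_i^2},\qquad Q_k=\sum_{k<i\le q}\frac1{s_i^2},\qquad H_k=\sum_{k<i\le p}\frac{c_i^2}{s_i^2},\qquad D_k=H_k+\sqrt{P_kQ_k}.
$$

Set $H=H_0$, $D=D_0$, and

$$
D_*=\min_{0\le k\le p}\,(k^2+D_k).
$$

We have $P_0=p+H$ and $Q_0=q+H$. Since $D_k\ge p-k$ and $D_p=0$, we also have $p\le D_*\le p^2$.

### 2.2 W2S protocols

A protocol starts with $n>d_w+1$ labeled pairs $(\phi_w(x),f_*(x)+z)$, where $z\sim\mathcal N(0,\sigma^2)$ is independent noise and $\sigma>0$. We write $f_w=\phi_w^\top\theta_w$ for their least squares fit.

Fix a label dimension $1\le\ell\le p$. A *head* is a matrix with at most $\ell$ columns that is applied to one model's features. Ordinary pseudo-labels correspond to $\ell=1$.

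**Definition 2 (Protocol).** In each of $T$ rounds, the protocol chooses $B$ teacher heads and $B$ student heads. These are arbitrary measurable functions of the labeled data, all earlier rounds, and a random seed. A fresh input $x$ is then drawn for each head $U$.

- For a teacher head, the protocol records $(\phi_s(x),U^\top\phi_w(x))$.
- For a student head, it records $(\phi_w(x),U^\top\phi_s(x))$.

Finally, it outputs a student predictor $f=\phi_s^\top v$.

A protocol *without feedback* uses only $N$ teacher heads, all chosen from the labeled data and the seed. The pipeline behind (1) is one example.

**Remark 1 (Access to features).** As in ordinary W2S, a pseudo-labeled example contains the receiver's features and the sender's label. Some such restriction is needed: recording both feature vectors on the same $d_s+d_w$ inputs would reveal $\mathcal V_\cap$ by linear algebra. Computation and the sharing of recorded data are unrestricted.

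### 2.3 Metrics for variance reduction

Let $\Pi$ be the orthogonal projection onto $\mathcal V_\cap$. The *discrepancy error* is

$$
\mathcal E(f)=\frac{\|f-\Pi f\|^2}{\|f\|^2},\qquad \mathcal E(0)=1 .
$$

The normalization gives no credit for shrinking toward zero. Since $\|f-f_*\|^2\ge\sin^2\angle(f,f_*)\ge\mathcal E(f)$, every lower bound below also bounds the excess risk.

**Definition 3 (Feedback dimension).** Let $\kappa(B)$ be the infimum of all $\kappa>0$ for which some sequence of $T$-round protocols satisfies

$$
\sup_R\Pr\nolimits_R\big[\mathcal E(f)>\kappa^T\big]\to0\qquad(T\to\infty).
$$

The *feedback dimension* $d_{\rm fb}(B)$ is defined by

$$
\kappa(B)=\frac{d_{\rm fb}(B)}{d_{\rm fb}(B)+B}.
$$

## 3 Main results

Section 3.1 states the bounds, and Section 3.2 evaluates them on several geometries.

### 3.1 Limits of variance reduction

We begin with pseudo-labels that flow in one direction.

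**Theorem 1 (No feedback; proof in A.2).** Suppose $\Delta=d_w-d_{s\wedge w}>\ell+1$. There is a constant $K$, depending only on the geometry and $\ell$, such that every protocol without feedback satisfies

$$
\sup_R\mathbb E_R\,\mathcal E(f)\ \ge\ \frac1N\left(\frac n{\sigma^2}\cdot\frac{p}{(p-2)^2}\cdot\frac{\Delta}{(\Delta-\ell-1)^2}+K\right)^{-1}.
$$

**Remark 2 (The factor $d_s/N$).** For large $n/\sigma^2$ and $p,\Delta\gg\ell$, the bound is asymptotic to

$$
\frac{\sigma^2}{n}\cdot\frac{d_s-r}{N}\,(d_w-d_{s\wedge w}).
$$

This is the second term of (1), less the share that falls inside $\mathcal V_\cap$. If all nonzero angles are right angles, two applications of Fact B.1 show that the ridgeless student has

$$
\mathbb E\|f-\Pi f\|^2=\frac{\sigma^2q}{n-d_w-1}\cdot\frac p{N-d_s-1},
$$

which has the same leading constant.

With feedback, the decay becomes exponential.

**Theorem 2 (Sharp contraction; proof in A.3 and B.2).** Let $\lambda=(1+\sqrt{Q_0/P_0})/s_1^2$. Then

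$$
\frac{\big(D-(\ell+1)\lambda\big)^2}{D+2(\ell+1)\lambda^2}\ \le\ d_{\rm fb}(B)\ \le\ \frac{B}{B-d_w-1}\,D .
$$

The lower bound holds for all $B\ge1$, provided $D>(\ell+1)\lambda$. The upper bound holds for $B>d_w+1$ and uses scalar labels. In particular,

$$
d_{\rm fb}(B)=(1+o(1))\,D\qquad\text{when }\ \ell\lambda^2/D\to0\ \text{ and }\ B/d_w\to\infty .
$$

**Remark 3 (Vector labels).** Suppose $q=O(p)$ and $\vartheta_1$ is bounded away from zero. Then $\lambda=O(1)$, so reporting $o(p)$ different predictions on each input gives asymptotically the same feedback dimension as reporting one.

When the condition on $\lambda$ fails, $D$ can overestimate the cost by an unbounded factor. The next theorem covers every geometry.

**Theorem 3 (Arbitrary angles; proof in A.3 and B.3).** Let $\ell=1$. There is a universal constant $C$ such that

$$
\frac{D_*}{231}\le d_{\rm fb}(B)\le C\,D_*\qquad\text{for all }B\ge Cd_w .
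$$

For every $B\ge1$, the lower bound still holds and $d_{\rm fb}(B)\le C(D_*+d_w)$.

**Remark 4 (The task is retained).** In both upper bounds, the output converges in probability to $\Pi f_w$ (Lemma B.2). This predictor has expected excess risk $\sigma^2r/(n-d_w-1)$. Thus the protocols also lower the first term of (1) from $d_{s\wedge w}$ to $r$.

### 3.2 Pseudo-label complexity: a case study

A protocol that requests $N$ labels one at a time fits into $N$ rounds with $B=1$. Conversely, $T$ such rounds use $2T$ labels. Since $D_*\ge p$, Theorem 3 gives the following.

**Corollary 4.** Suppose $d_w\lesssim d_s-r$. As $\varepsilon\to0$, reaching $\mathcal E\le\varepsilon$ with probability tending to one takes $\Theta(D_*\log(1/\varepsilon))$ fully adaptive scalar pseudo-labels.

Without feedback, expected error $\varepsilon$ requires a number of pseudo-labels at least proportional to $1/\varepsilon$.

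**Case I: orthogonal discrepancy.** In the synthetic geometry of Dong et al., all nonzero angles equal $\pi/2$. Then $H=0$, $r=d_{s\wedge w}$, and

$$
D=\sqrt{(d_s-d_{s\wedge w})(d_w-d_{s\wedge w})}.
$$

For $B\gg d_w$, Theorem 2 is asymptotically exact as long as $q=o(p^3)$.

**Case II: equal angles.** If $p=q$ and all nonzero angles equal $\vartheta$, then

$$
D=p\,\frac{1+\cos^2\vartheta}{\sin^2\vartheta},\qquad D_*\asymp\min\Big\{\frac p{\sin^2\vartheta},\ p^2\Big\}.
$$

For scalar labels and $B\gg d_w$, the value $D$ is asymptotically exact when $p\sin^2\vartheta\to\infty$. It is too large by a diverging factor when $p\sin^2\vartheta\to0$. So the condition in Theorem 2 locates the transition correctly. Below it, the exponent no longer deteriorates as the discrepancy shrinks.

**Case III: equal correlation dimensions.** Let $p=q$ be even, and compare two geometries:

- All nonzero angles equal $\pi/4$. Then $D_*\asymp p$.
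- Half of them equal $1/p$ and half equal $\pi/2-1/p$. Then $D_*\asymp p^2$, since $D_k\ge p^2$ for $k<p/2$.

Both have $d_{s\wedge w}=r+p/2$, so (1) does not distinguish them. Their pseudo-label costs lie at opposite ends of the possible range.

## 4 Limitations and future directions

We have shown that the variance reduction found by Dong et al. is essentially optimal without feedback, and we have characterized the exponential rate that feedback allows.

The lower bounds hold for every finite number of rounds. The upper bounds are asymptotic in $T$ and use a calibration phase whose cost we have not optimized. The exponential rate concerns the error outside $\mathcal V_\cap$; we claim no such rate for the convergence to $\Pi f_w$. The leading constant remains open for small batches and very small angles, as does the order of $d_{\rm fb}$ when $B$ and $D_*$ are both much smaller than $d_w$. Nonzero approximation errors, and protocols in which both models label the same input, are outside our analysis.

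## Appendix A. Proofs of the lower bounds

A pseudo-label with noise variance $\nu$ carries information of order $1/\nu$. The van Trees inequality bounds $\mathbb E\nu$ from below, which does not control $\mathbb E[1/\nu]$. We bound the latter directly by the information gathered so far, and this closes a recursion.

Throughout this appendix, $R$ is Haar distributed and expectations include $R$. The constant $K$ may change between lines. It depends only on the geometry, $\ell$, and the weights $\alpha,\beta,\mu$ introduced below.

### A.1 A Hardy inequality for adaptive experiments

**Reductions.** We may assume that every head has orthonormal columns, because its labels are a known linear function of those of an orthonormal basis for its span. We may also assume that the output is a unit vector.

Add independent $\mathcal N(0,\zeta I)$ noise, with $\zeta>0$, to every pseudo-label. The *transcript* consists of the seed and all recorded data. The recorded features have a law that does not depend on $R$. Hence the transcript's likelihood $\mathcal L_R$ is a product of Gaussian densities of the labels, and it is smooth and positive in $R$.

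Our bounds are uniform in $\zeta$, and the noise can be removed as follows. For a fixed transcript, the noiseless conditional covariances of the labels are nonsingular for Haar-almost every $R$, because $\ell\le p$. By induction on the rounds, the same product with $\zeta=0$ is the joint density of the noiseless experiment. The densities converge almost everywhere as $\zeta\to0$, so Fatou's lemma gives

$$
\mathbb E_{\zeta=0}\Big[\frac1{\mathcal E}\Big]\le1+\liminf_{\zeta\to0}\ \mathbb E_\zeta\Big[\frac{1-\mathcal E}{\mathcal E+\zeta}\Big]. \tag{2}
$$

**Precision of a head.** Fix weights $\mu_i>0$, equal to $s_i^2$ unless stated otherwise, and put $M=\sum_i\mu_ie_ie_i^\top$. For a head $U$ of model $a\in\{w,s\}$, define

$$
\bar U=R_a^\top U,\qquad \Sigma=\bar U^\top M\bar U+\zeta I,\qquad W=\bar U\Sigma^{-1}\bar U^\top,\qquad h(U)=\sum_jW_{jj}.
$$

For the default weights, $\Sigma$ is the covariance of the label given the receiver's features. Since $\operatorname{tr}(MW)\le\ell$ and $WMW\preceq W$,

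$$
\sum_i\mu_iW_{ii}\le\ell,\qquad \sum_i\mu_iW_{ij}^2\le W_{jj}. \tag{3}
$$

If all $\mu_i\le1$, the output $v$ satisfies

$$
h(v)\ge\frac{1-\mathcal E}{\mathcal E+\zeta}. \tag{4}
$$

**Directions of perturbation.** Let $A_{ij}=e_ie_j^\top-e_je_i^\top$ and $E_{ij}=e_ie_j^\top+e_je_i^\top$. Take $\alpha,\beta\in[0,\infty)^q$ with $\beta_i=0$ for $i>p$, and define

$$
X_{ij}F(R)=\frac{d}{dt}F\big(R_se^{t\beta_iA_{ij}},\,R_we^{t\alpha_iA_{ij}}\big)\Big|_{t=0}.
$$

For $i>p$, this leaves $R_s$ fixed. For a transcript, put

$$
S_{ij}=X_{ij}\log\mathcal L_R,\qquad \mathcal I=\sum_{i,j}\mu_i^{-1}\,\mathbb ES_{ij}^2 .
$$

For a fixed teacher head,

$$
X_{ij}\bar U=-\alpha_iA_{ij}\bar U,\qquad X_{ij}\Sigma=-\alpha_i\mu_i\,\bar U^\top E_{ij}\bar U. \tag{5}
$$

**Lemma A.1 (Hardy inequality).** Let $U$ be a teacher head computed from the transcript. If $\Omega=\|\alpha\|_1-(\ell+1)\|\alpha\|_\infty>0$, then

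$$
\mathbb E\,h(U)\le\frac{\mathcal I}{\Omega^2}+K.
$$

The same holds for a student head, with $\beta$ in place of $\alpha$.

*Proof.* By (5), $X_{ij}W=\alpha_i(WA_{ij}-A_{ij}W+\mu_iWE_{ij}W)$. Its $(i,j)$ entry is

$$
X_{ij}W_{ij}=\alpha_i\big(W_{ii}-W_{jj}+\mu_i(W_{ii}W_{jj}+W_{ij}^2)\big).
$$

Summing and using (3) gives

$$
-\sum_{i,j}X_{ij}W_{ij}\ge\Omega h-r\ell\max_i\frac{\alpha_i}{\mu_i}.
$$

For each transcript, invariance of Haar measure gives $\int X_{ij}(W_{ij}\mathcal L_R)\,dR=0$. Since $\zeta>0$, the matrix $W$ and its derivatives are bounded and the scores are square integrable. Integrating over transcripts therefore yields $-\mathbb E[X_{ij}W_{ij}]=\mathbb E[W_{ij}S_{ij}]$. By Cauchy–Schwarz and (3),

$$
\Omega\,\mathbb Eh-K\le\Big(\mathbb E\sum_{i,j}\mu_iW_{ij}^2\Big)^{1/2}\mathcal I^{1/2}\le(\mathbb Eh\cdot\mathcal I)^{1/2}\le\frac\Omega2\,\mathbb Eh+\frac{\mathcal I}{2\Omega}.
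$$

Rearranging proves the claim. The student case is identical. ∎

**Lemma A.2 (Information in a pseudo-label).** With $W$ and $h$ defined by the default weights, the conditional Fisher information of a teacher pseudo-label along $X_{ij}$ is

$$
I_{ij}=(\beta_i-c_i\alpha_i)^2W_{jj}+(\alpha_i-c_i\beta_i)^2W_{ii}+\alpha_i^2s_i^4\,(W_{ii}W_{jj}+W_{ij}^2). \tag{6}
$$

Consequently,

$$
\sum_{i,j}\frac{I_{ij}}{s_i^2}\le h\left(\sum_i\frac{(\beta_i-c_i\alpha_i)^2}{s_i^2}+(\ell+1)\|\alpha\|_\infty^2\right)+K. \tag{7}
$$

For a student pseudo-label, exchange $\alpha$ and $\beta$.

*Proof.* Given $\phi_s$, the label has law $\mathcal N(F^\top\phi_s,\Sigma)$ with $F=R_s\Lambda\bar U$. Writing a dot for $X_{ij}$, its Fisher information, averaged over $\phi_s$, is

$$
\operatorname{tr}(\dot F\Sigma^{-1}\dot F^\top)+\tfrac12\operatorname{tr}\big((\Sigma^{-1}\dot\Sigma)^2\big).
$$

We have

$$
\dot F=R_s(\beta_iA_{ij}\Lambda-\alpha_i\Lambda A_{ij})\bar U
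=R_s\big((\beta_i-c_i\alpha_i)e_ie_j^\top+(\alpha_i-c_i\beta_i)e_je_i^\top\big)\bar U,
$$

which gives the first two terms of (6). By (5), the covariance term is $\frac12\alpha_i^2s_i^4\operatorname{tr}((WE_{ij})^2)$, which is the third. Any term involving a student coordinate $i>p$ has coefficient zero. Now (3) gives (7). ∎

Given $R$, the scores of successive observations are martingale differences. Thus $\mathbb ES_{ij}^2$ is the sum of $\mathbb EI_{ij}$ over the pseudo-labels, plus $n\alpha_i^2\mathbf 1\{j=j_*\}/\sigma^2$ from the labeled data.

### A.2 Proof of Theorem 1

**Teacher.** Let the transcript contain only the seed and the labeled data. Choose $\alpha_i=s_i^2$ and $\beta=0$. Since $\sum_{i\le q}s_i^2=\Delta$, we have $\mathcal I=n\Delta/\sigma^2$ and $\Omega\ge\Delta-\ell-1$. By Lemma A.1, each of the $N$ heads satisfies

$$
\mathbb E\,h(U)\le\bar h:=\frac n{\sigma^2}\cdot\frac\Delta{(\Delta-\ell-1)^2}+K.
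$$

**Student.** Now use the full transcript, with $\alpha=0$ and $\beta_i=1$ for $i\le p$. The labeled data carry no information in these directions. By (6) and (3), each pseudo-label has $\sum_{i,j}\mathbb EI_{ij}\le p\bar h+K$.

Apply Lemma A.1 to the output with weights $\mu_i=1$. The output has one column, so we may take $\Omega=p-2$. Then (4) and (2) give

$$
\mathbb E[1/\mathcal E]\le\frac{N(p\bar h+K)}{(p-2)^2}+K.
$$

Jensen's inequality bounds the Haar average of $\mathbb E_R\mathcal E$ from below, and hence also its supremum. ∎

### A.3 Lower bounds in Theorems 2 and 3

For $\tau\ge1$, let $t_i=\min\{s_i^{-2},\tau\}$ and define

$$
x^2=\sum_{i\le q}t_i,\qquad y^2=\sum_{i\le p}t_i,\qquad \bar H=\sum_{i\le p}c_i^2t_i,\qquad \bar D=\bar H+xy,\qquad \bar\lambda=\tau\Big(1+\frac xy\Big),
$$

with $x\ge y>0$.

**Proposition A.3 (Finite-sample bound).** Suppose $\bar D>(\ell+1)\bar\lambda$, and set

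$$
D_-=\frac{(\bar D-(\ell+1)\bar\lambda)^2}{\bar D+2(\ell+1)\bar\lambda^2}.
$$

Then every protocol satisfies, for all $T$ and $B$,

$$
\mathbb E[1/\mathcal E]\le K\Big(1+\frac n{\sigma^2}\Big)\Big(1+\frac B{D_-}\Big)^T.
$$

*Proof.* Let $a_w(t)$ and $a_s(t)$ be the sums of $\mathbb Eh$ over the teacher heads and the student heads, respectively, of the first $t$ rounds. Put

$$
Z_t=\max\{x\,a_w(t),\ y\,a_s(t)\},\qquad b_t=1+n/\sigma^2+tB .
$$

**Teacher heads.** Choose

$$
\alpha_i=t_i(y+c_i^2x),\qquad \beta_i=t_ic_i(x+y).
$$

Then $\|\alpha\|_1=x\bar D$, and all entries of $\alpha,\beta$ are at most $y\bar\lambda$. Moreover,

$$
\beta_i-c_i\alpha_i=t_is_i^2c_ix,\qquad \alpha_i-c_i\beta_i=t_is_i^2y.
$$

Since $t_is_i^2\le1$, inequality (7) bounds the information after $t$ rounds by

$$
\begin{aligned}
\mathcal I&\le a_w(t)\big(x^2\bar H+(\ell+1)y^2\bar\lambda^2\big)+a_s(t)\big(x^2y^2+(\ell+1)y^2\bar\lambda^2\big)+Kb_t\\
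&\le xZ_t\big(\bar D+2(\ell+1)\bar\lambda^2\big)+Kb_t .
\end{aligned}
$$

Also $\Omega\ge x(\bar D-(\ell+1)\bar\lambda)$. By Lemma A.1, any teacher head computed after $t$ rounds has $x\,\mathbb Eh\le Z_t/D_-+Kb_t$.

**Student heads.** For $i\le p$, choose

$$
\alpha_i=t_ic_i(x+y),\qquad \beta_i=t_i(x+c_i^2y),
$$

and set both to zero for $i>p$. Now $\|\beta\|_1=y\bar D$, all entries are again at most $y\bar\lambda$, and for $i\le p$,

$$
\beta_i-c_i\alpha_i=t_is_i^2x,\qquad \alpha_i-c_i\beta_i=t_is_i^2c_iy.
$$

Hence

$$
\begin{aligned}
\mathcal I&\le a_w(t)\big(x^2y^2+(\ell+1)y^2\bar\lambda^2\big)+a_s(t)\big(y^2\bar H+(\ell+1)y^2\bar\lambda^2\big)+Kb_t\\
&\le yZ_t\big(\bar D+2(\ell+1)\bar\lambda^2\big)+Kb_t .
\end{aligned}
$$

Since $\Omega\ge y(\bar D-(\ell+1)\bar\lambda)$, any student head computed after $t$ rounds has $y\,\mathbb Eh\le Z_t/D_-+Kb_t$.

**Recursion.** Fix one $K$ valid in both bounds. Summing over the heads of a round gives

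$$
Z_{t+1}\le(1+B/D_-)Z_t+BKb_t.
$$

Let $Y_t=Z_t+KD_-(b_t+D_-)$. Since $b_{t+1}=b_t+B$, we obtain $Y_{t+1}\le(1+B/D_-)Y_t$. We have $Z_0=0$, and the output satisfies $y\,\mathbb Eh\le Y_T/D_-$. Apply (4) and (2). ∎

By Markov's inequality, the Haar average of $\Pr_R[\mathcal E\le\kappa^T]$ tends to zero for every $\kappa<(1+B/D_-)^{-1}$. Therefore $d_{\rm fb}(B)\ge D_-$.

**Theorem 2.** Take $\tau=s_1^{-2}$, for which $\bar D=D$ and $\bar\lambda=\lambda$. ∎

**Theorem 3.** Let $\ell=1$ and $\omega=y^2/\tau$. The number $k=\#\{i:s_i^{-2}>\tau\}$ satisfies $k\le\omega$ and $D_k\le\bar D$. Thus $D_*\le\omega^2+\bar D$ for every $\tau$.

Both $\omega$ and $\bar D$ are continuous in $\tau$. We have $\bar D\ge p\ge6$, and $\omega\to0$ as $\tau\to\infty$. Choose the smallest $\tau\ge1$ with $\omega^2\le6\bar D$.

- If $\tau=1$, then $\omega=p\ge6$ and $D_*\le p^2=\omega^2$.
- If $\tau>1$, then $\omega^2=6\bar D\ge36$ and $D_*\le7\omega^2/6$.

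In either case $\bar\lambda\le2\tau x/y\le2\bar D/\omega$, so Proposition A.3 applies and

$$
D_-\ge\frac{(1-4/\omega)^2}{1/\bar D+16/\omega^2}\ge\frac{\omega^2}{9\cdot22}\ge\frac{D_*}{231}. \qquad∎
$$

## Appendix B. Proofs of the upper bounds

All labels here are scalar. Constants $K$ may depend on the geometry and $B$, and $K_\epsilon$ may also depend on a parameter $\epsilon$. Neither depends on $R$, $T$, the current state, or the calibration accuracy $\delta$.

We use the following consequences of Gaussian regression and Wishart theory (Muirhead, 1982, Section 3.2).

**Fact B.1.** Consider least squares with $b>d+1$ samples, design $\mathcal N(0,I_d)$, and independent $\mathcal N(0,\nu)$ noise. The coefficient error $\xi$ is centered with covariance $\nu I/(b-d-1)$. Its squared norm has the law of $\nu\chi^2_d/\chi^2_{b-d+1}$, with independent numerator and denominator. In particular, $\mathbb E\|\xi\|^4\le\nu^2$ if $b\ge2d+4$. The residual sum of squares has law $\nu\chi^2_{b-d}$ and is independent of $\xi$.

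### B.1 Calibration

Spend the first $T_0=\lceil\sqrt T\rceil$ rounds cycling through the standard basis as teacher heads. Averages of $\phi_s$ times the label estimate $\mathbb E[\phi_s\phi_w^\top]$ consistently, uniformly in $R$. Choose $\hat R$ so that $\hat R_s\Lambda\hat R_w^\top$ is closest to this estimate.

By compactness, if $\hat R_s\Lambda\hat R_w^\top$ is close to the true cross-covariance, then $\hat R$ is close to some exact factorization of it. Hence there is a deterministic $\delta=\delta_T\to0$ such that, with probability tending to one uniformly in $R$, some exact factorization lies within $\delta$ of $\hat R$.

Condition on such a calibration outcome and on the labeled data, and rename that factorization $R$. This changes neither $\mathcal E$ nor the law of future pseudo-labels.

We analyze heads $u,v$ in the coordinates given by $R$, where the cross-covariance is $\Lambda$. Define

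$$
\nu_w=\sum_{i\le q}s_i^2u_i^2,\qquad \nu_s=\sum_{i\le p}s_i^2v_i^2,\qquad L=\|u\|^2+\|v\|^2-2v^\top\Lambda u .
$$

The disagreement $L=\mathbb E(\phi_w^\top u-\phi_s^\top v)^2$ is a positive definite quadratic form in

$$
z=\big((u_i)_{i\le q},\ (v_i)_{i\le p},\ u_J-v_J\big).
$$

Let $a$ be the $J$-part of the teacher's fit $\theta_w$ in the estimated coordinates. It is nonzero almost surely. Start both heads at $a/\|a\|$ in their estimated coordinates, so that $\|z_0\|\le K\delta$. At the end, output the student head multiplied by $\|a\|$.

**Lemma B.2.** Suppose each step of an iteration takes $m$ rounds. Suppose also that there are fixed $\epsilon$ and $\kappa_1\in(0,1)$ such that, for all small $\delta$, a nonnegative process $G_t$ satisfies

$$
G_0\le K_\epsilon\delta,\qquad \|z_t\|+\mathbb E_t\|v_{t+1}-v_t\|\le K_\epsilon G_t,\qquad \mathbb E_tG_{t+1}\le\sqrt{\kappa_1}\,G_t ,
$$

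where $\mathbb E_t$ conditions on the first $t$ steps. Then $\kappa(B)\le\kappa_1^{1/m}$, and the output converges in probability to $\Pi f_w$.

*Proof.* We have $\mathbb EG_t\le K_\epsilon\delta\kappa_1^{t/2}$, so the expected total movement of $v$ is $O(\delta)$. The rescaled initial student is within $O(\delta)\|\theta_w\|$ of $\Pi f_w$, which proves the second claim.

It also follows that the final head has norm at least $1/2$ with probability tending to one. In that case $\mathcal E\le4\|z_t\|^2$, where $t=\lfloor(T-T_0)/m\rfloor$. Markov's inequality gives $\Pr[\mathcal E>\kappa^T]\to0$ for every $\kappa>\kappa_1^{1/m}$, uniformly in $R$. ∎

Below, we first describe each step as if $\hat R=R$. The actual protocol applies the same formulas in the coordinates of $\hat R$, and we bound the difference. Expectations are conditional on the current state.

### B.2 Upper bound in Theorem 2

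Each model labels $B$ inputs with its current head, and the other fits these labels by least squares. Call the student's fit $\hat v$ and the teacher's fit $\hat u$. By Fact B.1,

$$
\hat v=\Lambda u+\xi_s,\qquad \hat u=\Lambda^\top v+\xi_w .
$$

The errors are independent and centered. With $B'=B-d_w-1$, their covariances are at most $\nu_wI/B'$ and $\nu_sI/B'$, respectively.

Let $g^w=u-\hat u$ and $g^s=v-\hat v$, and define

$$
\tilde u_i=\frac{g^w_i+c_ig^s_i}{s_i^2}\quad(i\le q),\qquad \tilde v_i=\frac{g^s_i+c_ig^w_i}{s_i^2}\quad(i\le p), \tag{8}
$$

where $c_ig_i^s=0$ for $i>p$. These are unbiased for $u_i$ and $v_i$. For every $k$,

$$
\sum_{i>k}s_i^2\operatorname{Var}\tilde u_i\le\frac{H_k\nu_w+Q_k\nu_s}{B'},\qquad
\sum_{i>k}s_i^2\operatorname{Var}\tilde v_i\le\frac{P_k\nu_w+H_k\nu_s}{B'}. \tag{9}
$$

Update the heads by

$$
u_i^+=u_i-\eta\tilde u_i,\qquad v_i^+=v_i-\eta\tilde v_i,\qquad u_J^+=u_J,\qquad v_J^+=v_J-g^s_J. \tag{10}
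$$

**Contraction.** Let $\Phi=\sqrt{P_0}\,\nu_w+\sqrt{Q_0}\,\nu_s$. By (9) with $k=0$,

$$
\mathbb E\Phi^+\le\Big((1-\eta)^2+\eta^2\frac D{B'}\Big)\Phi .
$$

The choice $\eta=B'/(B'+D)$ gives the factor $\kappa_0=D/(D+B')$.

Also $v_J^+-u_J^+=(\xi_s)_J$, so $\mathbb EL^+\le K\Phi$. Thus $\Psi=\Phi+\epsilon L$ satisfies $\mathbb E\Psi^+\le(\kappa_0+K\epsilon)\Psi$, and $\sqrt\Psi$ is a norm on $z$.

**Calibration error.** The least squares fits do not depend on the choice of coordinates, and $\mathbb E\|(g^w,g^s)\|^2\le K\|z\|^2$. The increment in (10) is a linear map of $(g^w,g^s)$. Using $\hat R$ changes this map by at most $K\delta$ in operator norm. By Minkowski's inequality, the actual step satisfies

$$
(\mathbb E\Psi^+)^{1/2}\le\big(\sqrt{\kappa_0+K\epsilon}+K_\epsilon\delta\big)\sqrt\Psi .
$$

Given $\kappa_1\in(\kappa_0,1)$, choose $\epsilon$ small enough. For small $\delta$, Lemma B.2 then applies with $G=\sqrt\Psi$ and $m=1$. Hence $\kappa(B)\le\kappa_0$, which is equivalent to $d_{\rm fb}(B)\le DB/B'$. ∎

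### B.3 Upper bound in Theorem 3

Let $k$ attain the minimum defining $D_*$. If $k<p$, take $(\pi_w,\pi_s)=(\sqrt{P_k},\sqrt{Q_k})$. If $k=p$, take $(\pi_w,\pi_s)=(1,Q_p+1)$. In both cases, $\Phi=\pi_w\nu_w+\pi_s\nu_s$ satisfies

$$
\pi_w(H_k\nu_w+Q_k\nu_s)+\pi_s(P_k\nu_w+H_k\nu_s)\le(D_k+1)\Phi. \tag{11}
$$

The state now includes a probe radius $\gamma>0$, initially $\delta$. Put

$$
\Psi=\Phi+\epsilon L,\qquad G=\gamma+\Psi/\gamma\ \ge\ 2\sqrt\Psi .
$$

**One step.** Fix an integer $b\ge2d_w+4$. The teacher labels three independent groups of inputs:

1. It labels $b$ inputs with $u$, for the regression of B.2.
2. It labels $b$ inputs with $u$, to estimate $L$.
3. For each $i\le k$ and each sign, it labels $\lceil b/k\rceil$ inputs with $u\pm\gamma w_i$, where $w_i=e_i/(s_i\sqrt{\pi_w})$. This group is empty if $k=0$.

The student does the same with $v$ and $\pi_s$. Each direction uses at most $5b$ labels, and all heads are known at the start of the step.

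**Small angles.** From each label of $u\pm\gamma w_i$, subtract $\phi_s^\top(\hat v\pm\gamma\Lambda w_i)$. Given $\hat v$, these residuals are independent centered Gaussians with variances

$$
V_\pm=\nu_w\pm\frac{2\gamma s_iu_i}{\sqrt{\pi_w}}+\frac{\gamma^2}{\pi_w}+\|\xi_s\|^2 .
$$

Let $\hat V_\pm$ be their mean squares, and set

$$
\tilde u_i=\frac{\sqrt{\pi_w}}{4\gamma s_i}\,(\hat V_+-\hat V_-)\qquad(i\le k).
$$

Given $\hat v$, this is unbiased for $u_i$, and $\operatorname{Var}\hat V_\pm\le2kV_\pm^2/b$. Since $s_i|u_i|\le\sqrt{\nu_w}$, Fact B.1 gives $\mathbb E(\pi_wV_\pm)^2\lesssim(\Phi+\gamma^2)^2$. Therefore

$$
\pi_w\sum_{i\le k}s_i^2\,\mathbb E(\tilde u_i-u_i)^2\lesssim\frac{k^2}b\cdot\frac{(\Phi+\gamma^2)^2}{\gamma^2}\le\frac{k^2}b\,G^2. \tag{12}
$$

Define $\tilde v_i$ for $i\le k$ symmetrically.

**Update.** Use (8) for $i>k$, and apply (10) with $\eta=1$. Since $b-d_w-1\ge b/2$, the bounds (9), (11), and (12) give $\mathbb E\Phi^+\lesssim(D_*/b)G^2$. Also $\mathbb EL^+\le KG^2$, with $K$ independent of $\epsilon$. For a small fixed $\epsilon$, it follows that $\mathbb E\Psi^+\lesssim(D_*/b)G^2$.

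**Calibration error.** Run the ideal and actual steps on the same inputs. Each probe residual has $L^4$ norm at most $K(\sqrt\Phi+\gamma)$, and using $\hat R$ changes it by at most $K\delta\gamma$ in $L^4$. By Hölder's inequality, each probe estimate changes by at most $K\delta(\sqrt\Phi+\gamma)\le K\delta G$ in $L^2$.

The estimates themselves have $L^2$ norm at most $KG$, and their update directions move by at most $\delta$. The regression part is handled as in B.2. So the two updates differ by at most $K_\epsilon\delta G$ in $L^2$, and the actual increment has $L^2$ norm at most $K_\epsilon G$. For small $\delta$, the actual step therefore satisfies

$$
\mathbb E\Psi^+\le\varrho\,G^2,\qquad \varrho=C_1D_*/b, \tag{13}
$$

with a universal constant $C_1$.

**Next probe radius.** Estimate $\nu_w$ and $\nu_s$ by the residual sums of squares of the two regressions, divided by their degrees of freedom. Estimate $L$ by the mean square of $\phi_w^\top u-\phi_s^\top v$ on the teacher's second group.

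None of these estimates uses $\hat R$, and by Fact B.1 they are jointly independent of $(u^+,v^+)$. Each equals its target times a variable $\chi^2_f/f$ with $f\ge4$ degrees of freedom. Such a variable has mean one, and its reciprocal has mean at most two.

Plug the estimates into $G$ to obtain $\hat G$. The ratio $\hat G/G$ is a convex combination of $1$ and three such variables. Hence $\mathbb E\hat G=G$ and, by convexity, $\mathbb E[1/\hat G]\le2/G$. Set $\gamma^+=\sqrt\varrho\,\hat G$. By independence and (13),

$$
\mathbb EG^+=\mathbb E\gamma^++\mathbb E\Psi^+\cdot\mathbb E[1/\gamma^+]\le3\sqrt\varrho\,G .
$$

Lemma B.2 thus applies with $\kappa_1=9C_1D_*/b$ whenever this is less than one.

**Counting rounds.** Let $C_2$ be a large universal constant, and put $B_0=C_2(D_*+d_w)$. Any budget $\bar B\ge B_0$ per direction supports a step with $b=\lfloor\bar B/5\rfloor$ and

$$
\kappa_1\le\frac{C_2D_*}{2\bar B}\le\frac12 .
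$$

- If $B\ge B_0$, take one step per round. Then $d_{\rm fb}(B)=B\kappa(B)/(1-\kappa(B))\le C_2D_*$.
- If $B<B_0$, spread each step over $m=\lceil B_0/B\rceil\le2B_0/B$ rounds. Then $\kappa(B)\le2^{-B/(2B_0)}$, so $d_{\rm fb}(B)\le2B_0/\ln2\le3B_0$.

This proves $d_{\rm fb}(B)\le3C_2(D_*+d_w)$ for all $B$.

Finally, suppose $B\ge2C_2d_w$. If $D_*\le d_w$, then $B\ge B_0$ and the first case applies. Otherwise the general bound is at most $6C_2D_*$. The theorem follows with $C=6C_2$. ∎
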